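# THE EXACT INTEGRABILITY CONDITION FOR STRONG CONSISTENCY OF U-STATISTICS OF ORDER TWO UNDER TRIPLEWISE INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hess and Seri proved almost-sure epi-convergence of $V$-statistic objectives of order two when the kernel is bounded by an integrable product and a discreteness or continuity condition holds. We determine how far these hypotheses can be relaxed for identically distributed samples in which any three observations are independent. Given the marginal law and an integrable symmetric kernel $h$, the $U$-statistics obey the strong law for every such sample if and only if $|h|\log^+\big(|h|/\max\{a(x),a(y)\}^2\big)$ is integrable for some function $a\ge1$ in weak $L^1$. Whenever this fails, we construct a sample, in general nonstationary, along which they are almost surely unbounded. Together with a moment condition on the diagonal, the criterion yields epi-convergence for nonnegative normal integrands on a Polish space. Both conditions are necessary when the integrand is finite and convex on $\mathbb R^p$ with finite expectation. For decreasing distance kernels and bounded densities, we also obtain the exact condition under pairwise independence.

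**Key words.** $U$-statistics, strong law of large numbers, triplewise independence, epigraphical convergence, stochastic programming

**AMS subject classifications.** 60F15, 90C15, 62F12

## 1. Introduction.

Many criteria used in estimation and stochastic programming compare two observations at a time. They lead to problems of the form

$$\inf_{\theta\in\Theta}V(\theta),\qquad V(\theta)=\iint h(x,y,\theta)\,\mathbb P(dx)\,\mathbb P(dy).\tag{1.1}$$

Given observations $Y_1,Y_2,\dots$ with common law $\mathbb P$, one minimizes instead

$$V_n(\theta)=\frac1{n^2}\sum_{i,j=1}^n h(Y_i,Y_j,\theta).\tag{1.2}$$

Hess and Seri [9] developed a general method for passing from scalar strong laws of large numbers (SLLNs) to epi-convergence. They stress that it tolerates dependence: for ordinary sample means, Etemadi's theorem [7] makes pairwise independence sufficient. For (1.2), their Corollary 4.6 assumes that, for each $\theta$, the kernel is *bounded by an integrable product*:

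$$|h(x,y)|\le h_0(x)h_0(y),\qquad h_0\in L^1(\mathbb P).\tag{BIP}$$

It also assumes that $\mathbb P$ is discrete or that the kernels are almost everywhere equi-continuous. These conditions come from Aaronson et al. [1] and allow stationary ergodic samples. For independent samples, integrability alone gives the SLLN for the off-diagonal part of (1.2), by Hoeffding's theorem [10].

This raises the question of what must replace (BIP) when independence is limited, as in Etemadi's theorem. We answer it for samples in which any three observations are independent. This is the natural analogue of pairwise independence here, since it involves one more observation than the kernel does. Theorem 3.1 shows that the exact condition on an integrable symmetric kernel is

$$\iint |h(x,y)|\,\log^+\frac{|h(x,y)|}{(a(x)\vee a(y))^2}\,\mathbb P(dx)\,\mathbb P(dy)<\infty\tag{1.3}$$

for some $a\ge1$ with $\sup_{\tau>0}\tau\,\mathbb P(a>\tau)<\infty$.

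Thus discreteness and continuity can be dropped, and (BIP) can be weakened in three ways. The product becomes a squared maximum, $L^1$ becomes weak $L^1$, and the bound may be exceeded at a logarithmic cost. Nothing more is possible: for *every* law $\mathbb P$ and *every* integrable symmetric kernel violating (1.3), we construct a sample along which the $U$-statistics are almost surely unbounded. The criterion is not a moment condition, because two kernels with the same distribution can fall on opposite sides of it.

Several earlier results are related to ours. For independent samples, necessary and sufficient conditions for strong laws under general normalizations are due to Zhang [15] and Latała and Zinn [12]; see also Giné and Zinn [8]. For stationary samples, sufficient conditions and counterexamples appear in [1, 2, 5]. In particular, Dehling, Giraudo, and Volný [5] obtain convergence in $L^1$ for integrable kernels when the joint densities of pairs are uniformly bounded. Failures of other limit theorems under limited independence are described in [4, 11, 14]. We know of no earlier kernel-by-kernel criterion under limited independence.

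Section 2 describes the samples under study, and section 3 states the main results. Section 4 applies them to minimizers, to moment conditions, and to pair energies. All proofs are in section 5, and the standard facts they use are stated in Appendix A.

## 2. Samples with limited independence: The framework.

Let $(\mathbf Y,\mathcal Y,\mathbb P)$ be a probability space. Random variables are defined on a space $(\Omega,\mathcal A,\mathbb Q)$, with expectation $\mathbb E$. A *triplewise i.i.d. sample* is a sequence $(Y_i)_{i\ge1}$ of variables with law $\mathbb P$, any three of which are independent. Pairwise i.i.d. samples are defined in the same way. Stationarity is not assumed.

*Example 2.1.* Let $\xi_0,\xi_1,\xi_2$ be independent and uniform on $[0,1)$. Then $Y_i=\xi_0+i\xi_1+i^2\xi_2 \pmod 1$ is a triplewise i.i.d. uniform sample, because a nonsingular integer matrix preserves Haar measure on the torus.

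*Example 2.2.* Draw a finite pool $X_1,\dots,X_L$ of independent variables with law $\mathbb P$. After inspecting it, choose a random subset $S\subseteq\{1,\dots,L\}$ of size $n\ge3$ and list it in uniformly random order as $\sigma(1),\dots,\sigma(n)$. Suppose that, conditionally on the pool, all three-element sets are equally likely to lie in $S$. Then any three of the $\sigma(i)$ form a uniform triple of distinct indices, independent of the pool. Hence $X_{\sigma(1)},\dots,X_{\sigma(n)}$ are triplewise i.i.d. Our counterexamples are made of blocks of this kind.

For a measurable function $f$ on $\mathbf Y^2$, we write $\iint f$ for its integral with respect to $\mathbb P\otimes\mathbb P$, and

$$\bar f(x)=\int f(x,y)\,\mathbb P(dy),\qquad U_n(f)=\frac1{n(n-1)}\sum_{1\le i\ne j\le n}f(Y_i,Y_j).$$

Symmetrizing $f$ does not change $U_n(f)$, so the results are stated for symmetric kernels.

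## 3. Main results.

Call a measurable function $a:\mathbf Y\to[1,\infty)$ *admissible* if

$$C_a=\sup_{\tau>0}\tau\,\mathbb P(a>\tau)<\infty.$$

We consider two conditions on a kernel $h$. The first may be called *entropic domination*.

**(ED)** Inequality (1.3) holds for some admissible $a$.

**(DI)** $\int |h(y,y)|^{1/2}\,\mathbb P(dy)<\infty$.

**THEOREM 3.1.** *Let $h:\mathbf Y^2\to\mathbb R$ be symmetric and $\mathbb P\otimes\mathbb P$-integrable.*

(a) *If* (ED) *holds, then $U_n(h)\to\iint h$ almost surely for every triplewise i.i.d. sample with law $\mathbb P$.*

(b) *If* (ED) *fails, there is a triplewise i.i.d. sample with law $\mathbb P$ for which $\limsup_n|U_n(h)|=\infty$ almost surely.*

*Remark 3.1.* (i) Condition (BIP) implies (DI), and it implies (ED) with $a=1\vee|h_0|$. Integrability of $|h|\log^+|h|$ implies (ED) with $a=1$.

(ii) By (b), condition (ED) is also necessary for the SLLN to hold for all pairwise i.i.d. samples. We prove its sufficiency for such samples only in the setting of subsection 4.3.

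(iii) We do not claim that the sample in (b) can be made stationary.

We now return to (1.1). Let $\Theta$ be a complete separable metric space. A *nonnegative normal integrand* is a jointly measurable map $h:\mathbf Y^2\times\Theta\to[0,\infty]$ that is lower semicontinuous (l.s.c.) in $\theta$ for almost every $(x,y)$.

**THEOREM 3.2.** *Let $h$ be a nonnegative normal integrand, symmetric in $(x,y)$.*

(a) *For every triplewise i.i.d. sample, almost surely $\operatorname{epi\text{-}lim\,inf}V_n\ge V$ on $\Theta$.*

(b) *Suppose $h(\cdot,\cdot,\theta)$ satisfies* (ED) *and* (DI) *whenever $V(\theta)<\infty$. Then, for every triplewise i.i.d. sample, $V_n$ almost surely epi-converges to $V$.*

(c) *Suppose $\Theta=\mathbb R^p$, every $h(x,y,\cdot)$ is finite and convex, and $V$ is finite. If* (ED) *or* (DI) *fails at some $\theta$, there is a triplewise i.i.d. sample for which, almost surely, $V_n$ does not epi-converge to $V$.*

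*Remark 3.2.* The function $a$ may depend on $\theta$, and no uniformity is required. Condition (DI) concerns only the diagonal terms of (1.2) and is familiar from the independent case [8].

## 4. Applications.

### 4.1. Minimizers of convex criteria.

Adding to $h$ a term that does not depend on $\theta$ leaves the minimizers unchanged. The exact condition for their consistency therefore involves increments of $h$, which is one reason for allowing signed kernels in Theorem 3.1.

Let $h:\mathbf Y^2\times\mathbb R^p\to\mathbb R$ be convex in $\theta$, and symmetric and integrable in $(x,y)$ for each $\theta$. Put $U_n(\theta)=U_n(h(\cdot,\cdot,\theta))$. For $z\in\mathbb R^p$, let $\theta_n(z)$ and $\theta_\infty(z)$ minimize $U_n(\theta)+\frac12|\theta-z|^2$ and $V(\theta)+\frac12|\theta-z|^2$, respectively.

**COROLLARY 4.1.** *In this setting, the following are equivalent.*

(a) *For every $\theta$, the kernel $h(\cdot,\cdot,\theta)-h(\cdot,\cdot,0)$ satisfies* (ED).

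(b) *For every triplewise i.i.d. sample, almost surely $\theta_n(z)\to\theta_\infty(z)$ for all $z$.*

*If* (a) *holds and $V$ has a unique minimizer $\theta^*$, then, for every such sample, almost surely $U_n(\cdot)$ has minimizers for all large $n$ and they converge to $\theta^*$.*

*Example 4.1.* Let $g\ge0$ be a finite, symmetric, integrable kernel violating (ED), and put $m=\iint g$. On $\Theta=[0,1]$, take

$$h(x,y,\theta)=\theta^2+g(x,y)(1-\theta)^2.$$

The solution and the value of (1.1) both equal $m/(1+m)$. Those of the sampled problem equal $G_n/(1+G_n)$, where $G_n$ is the $V$-statistic of $g$. For the sample of Theorem 3.1(b), their upper limit is almost surely $1$. So compactness, smoothness, and strong convexity do not restore consistency.

### 4.2. Moment conditions.

The next result identifies the best condition that can be expressed through the distribution of the kernel alone.

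**COROLLARY 4.2.** *Let $\mathbb P$ be uniform on $\mathbb R/\mathbb Z$, and let $h(x,y)=f(x+y)$ with $f$ integrable. The SLLN for $U_n(h)$ holds for all triplewise i.i.d. samples if and only if $|f|\log^+|f|$ is integrable.*

Every real distribution with a finite mean is the distribution of such a kernel. Nevertheless, the distribution of $h$ does not determine its behavior, even when $\mathbb P$ is discrete.

**PROPOSITION 4.3.** *Let $A_\ell$, $\ell\ge4$, be disjoint sets, where $A_\ell$ consists of $q_\ell$ points of equal mass and $\mathbb P(A_\ell)=\pi_\ell>0$. Put $h(x,y)=4^\ell$ if $x=y\in A_\ell$, and $h=0$ elsewhere. Suppose that the numbers $\varepsilon_\ell=4^\ell\pi_\ell^2/q_\ell$ are summable. Then* (ED) *holds if and only if*

$$\sum_\ell\varepsilon_\ell\log^+(2^\ell\pi_\ell)<\infty.\tag{4.1}$$

*If $\pi_\ell=2^{-\ell}$ and $\sum_\ell\varepsilon_\ell\log(1/\varepsilon_\ell)=\infty$, then* (ED) *holds, but* (1.3) *fails for every integrable $a\ge1$.*

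*Example 4.2.* Let $k_\ell=\lceil\ell\log^2\ell\rceil$ and $s_\ell=2^{\lfloor\ell/2\rfloor}$. Consider the two choices

$$(\pi_\ell,q_\ell)=(2^{-\ell},k_\ell)\qquad\text{and}\qquad(\pi_\ell,q_\ell)=(2^{-\ell}s_\ell,\;s_\ell^2k_\ell),$$

placing the remaining mass on one further point. In both cases $\varepsilon_\ell=1/k_\ell$, so the two kernels have the same distribution. The first obeys the SLLN for all triplewise i.i.d. samples, and the second does not. The first also shows that weak $L^1$ cannot be replaced by $L^1$ in Theorem 3.1.

### 4.3. Pair energies under pairwise independence.

For singular distance kernels, the criterion is also exact for Etemadi's class of samples.

**COROLLARY 4.4.** *Let $\mathbb P$ have a bounded density on $\mathbb R^d$. Let $\varphi:(0,\infty)\to[0,\infty)$ be nonincreasing, with $\int_0^1\varphi(r)r^{d-1}dr<\infty$. Put $h(x,y)=\varphi(|x-y|)$ for $x\neq y$, and $h(x,x)=0$. The following are equivalent.*

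(a) $\int_0^1\varphi(r)\log^+\varphi(r)\,r^{d-1}dr<\infty$.

(b) *The SLLN for $U_n(h)$ holds for all pairwise i.i.d. samples.*

(c) *The SLLN for $U_n(h)$ holds for all triplewise i.i.d. samples.*

This covers the Riesz kernels $|x-y|^{-s}$ with $0<s<d$. In contrast, $\varphi(r)=r^{-d}\log^{-2}(e^2/r)\,1_{\{r\le1\}}$ has finite energy, yet its empirical energy is almost surely unbounded along some triplewise i.i.d. sample.

## 5. Proofs.

### 5.1. Sufficiency.

We use Etemadi's reduction to geometric subsequences [7]. Fix $\alpha>1$, and let $\mathcal N=\{n_1,n_2,\dots\}$, where $n_1=2$ and $n_{j+1}=\lceil\alpha n_j\rceil$. An interval $[u,v]$ contains at most $1+\log^+(v/u)/\log\alpha$ elements of $\mathcal N$. For $f\ge0$, the sequence $n(n-1)U_n(f)$ is nondecreasing, so

$$\alpha^{-2}\liminf_{n\in\mathcal N}U_n(f)\le\liminf_nU_n(f)\le\limsup_nU_n(f)\le\alpha^2\limsup_{n\in\mathcal N}U_n(f).\tag{5.1}$$

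For bounded $f$, not necessarily symmetric, define the centered row sums

$$R_i(f)=\sum_{j\le n,\ j\ne i}\big(f(Y_i,Y_j)-\bar f(Y_i)\big),\qquad i\le n.$$

Then

$$\sum_{i\ne j}f(Y_i,Y_j)=\sum_iR_i(f)+(n-1)\sum_i\bar f(Y_i).\tag{5.2}$$

By triplewise independence, the terms of $R_i(f)$ are centered and orthogonal conditionally on $Y_i$. Therefore

$$\mathbb E\big[R_i(f)^2\mid Y_i\big]\le n\int f(Y_i,y)^2\,\mathbb P(dy).\tag{5.3}$$

**LEMMA 5.1.** *For every measurable $f:\mathbf Y^2\to[0,\infty]$ and every triplewise i.i.d. sample, $\liminf_nU_n(f)\ge\iint f$ almost surely.*

*Proof.* Suppose first that $f$ is bounded. By (5.3) and Minkowski's inequality, $n^{-2}\sum_iR_i(f)$ has second moment at most $\|f\|_\infty^2/n$. It therefore tends to zero almost surely along $\mathcal N$. By (5.2) and Etemadi's theorem, $U_n(f)\to\iint f$ along $\mathcal N$. Apply (5.1) and let $\alpha\downarrow1$ along a sequence. For general $f$, apply this to $f\wedge K$ and let $K\to\infty$. ∎

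*Proof of Theorem 3.1(a).* Both $h^+$ and $h^-$ satisfy (ED), so we may assume $h\ge0$. With $a$ as in (1.3), put

$$f(x,y)=h(x,y)\big(1_{\{a(x)>a(y)\}}+\tfrac12\,1_{\{a(x)=a(y)\}}\big).$$

Then $U_n(h)=2U_n(f)$, $\iint h=2\iint f$, and

$$\iint f\log^+\big(f/a(x)^2\big)<\infty.\tag{5.4}$$

By Lemma 5.1 and (5.1), it suffices to prove, for each $\alpha$, that $\limsup_{n\in\mathcal N}U_n(f)\le\iint f$ almost surely. Below, $n$ ranges over $\mathcal N$, and $C$ denotes constants depending only on $\alpha$.

Define

$$b_n(x)=n^{-1/2}(a(x)\wedge n)^{3/2},\qquad B_n=\frac1n\sum_{k=1}^nb_n(Y_k).$$

We have $0<b_n\le n$ and

$$\int b_n\,d\mathbb P\le n^{-1/2}\int_0^n\tfrac32\tau^{1/2}\,\frac{C_a}{\tau}\,d\tau=3C_a.$$

Triplewise independence thus gives, for distinct $i,j\le n$,

$$\mathbb E[B_n\mid Y_i,Y_j]\le C_1:=2+3C_a.\tag{5.5}$$

Decompose $f=f_n'+f_n''+\sum_{r\ge0}f_{n,r}$, where

$$f_n'=f\,1_{\{f>n^2\}},\qquad f_n''=f\,1_{\{nb_n(x)<f\le n^2\}},\qquad f_{n,r}=f\,1_{\{4^{-r-1}<f/(nb_n(x))\le4^{-r}\}}.$$

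*Step 1: the first two terms.* We have

$$\sum_nn^2\,(\mathbb P\otimes\mathbb P)(f>n^2)\le C\iint f.$$

By the Borel–Cantelli lemma, almost surely $U_n(f_n')=0$ for all large $n$.

If $f_n''(x,y)\ne0$, then $a(x)<n$, and consequently $f^{1/2}\le n<f^2/a(x)^3$. The number of such $n\in\mathcal N$ is at most $1+C\log^+(f/a(x)^2)$. By (5.4), $\sum_n\mathbb E\,U_n(f_n'')<\infty$. Hence $U_n(f_n'')\to0$ almost surely.

*Step 2: the remaining terms.* Put

$$\mu_{n,r}=\iint f_{n,r},\qquad D_{n,r}=n^{-2}\sum_iR_i(f_{n,r}).$$

The quantity $nb_n(x)$ grows by a factor of at least $\sqrt\alpha$ between consecutive elements of $\mathcal N$. For fixed $r$ and $(x,y)$, at most $C$ of the numbers $f_{n,r}(x,y)$ are therefore nonzero. Thus

$$\sum_n\mu_{n,r}\le C\iint f\qquad\text{for every }r.\tag{5.6}$$

We estimate $D_{n,r}$ in two ways, according to the size of $B_n$. The Cauchy–Schwarz inequality gives

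$$D_{n,r}^2\le\frac{B_n}{n^3}\sum_i\frac{R_i(f_{n,r})^2}{b_n(Y_i)}.$$

Since $f_{n,r}\le4^{-r}nb_n(x)$, inequality (5.3) bounds the expectation of each summand by $4^{-r}n^2\mu_{n,r}$. Hence

$$\mathbb E\big[D_{n,r}^2\,1_{\{B_n\le2^r\}}\big]\le2^{-r}\mu_{n,r}.\tag{5.7}$$

On the other hand, $D_{n,r}^+\le n^{-2}\sum_{i\ne j}f_{n,r}(Y_i,Y_j)$. Conditioning each term on $(Y_i,Y_j)$ and using Markov's inequality with (5.5), we get

$$\mathbb E\big[D_{n,r}^+\,1_{\{B_n>2^r\}}\big]\le C_12^{-r}\mu_{n,r}.\tag{5.8}$$

Fix $\varepsilon>0$ and put $\varepsilon_r=\varepsilon/((r+1)(r+2))$, so that $\sum_r\varepsilon_r=\varepsilon$. By (5.6)–(5.8),

$$\sum_{n,r}\mathbb Q(D_{n,r}>\varepsilon_r)\le C\Big(\iint f\Big)\sum_r2^{-r}\big(\varepsilon_r^{-2}+C_1\varepsilon_r^{-1}\big)<\infty.$$

Almost surely, for all large $n$, we thus have $D_{n,r}\le\varepsilon_r$ for every $r$. Summing (5.2) over $r$ then gives

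$$\frac1{n^2}\sum_{i\ne j}\sum_rf_{n,r}(Y_i,Y_j)\le\varepsilon+\frac1n\sum_{i=1}^n\bar f(Y_i).$$

By Etemadi's theorem, the last average tends to $\iint f$. Combining this with Step 1 and letting $\varepsilon\downarrow0$ along a sequence completes the proof. ∎

### 5.2. Necessity.

The construction has three parts. Failure of (ED) forces a certain series to diverge. Each term of that series provides a heavy matching in an independent pool. A sampling rule then selects many pairs of this matching at once, while preserving triplewise independence.

Let $g\ge0$ be a finite, symmetric, integrable kernel. For $t>0$, define

$$\kappa_n(t)=\inf\Big\{\iint g\,1_{\{n(b(x)+b(y))<g\le n^2\}}\ :\ b\ge0,\ \int b\,d\mathbb P\le t\Big\}.$$

**LEMMA 5.2.** *If $g$ violates* (ED), *then $\sum_{j\ge2}\kappa_{2^j}(t)=\infty$ for every $t>0$.*

*Proof.* Here $n$ ranges over $4,8,16,\dots$. Suppose the series converges for some $t$. Choose $b_n\ge0$ with $\int b_n\,d\mathbb P\le t$ such that $\sum_n\iint g1_{G_n}<\infty$, where

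$$G_n=\{n(b_n(x)+b_n(y))<g\le n^2\}.$$

Set

$$a(x)=4\vee\sup_n\frac{\min\{2b_n(x),n\}^2}{n}.$$

For $\tau\ge4$,

$$\mathbb P(a>\tau)\le\sum_{n>\tau}\mathbb P\big(2b_n>\sqrt{n\tau}\big)\le\sum_{n>\tau}\frac{2t}{\sqrt{n\tau}}\le\frac{7t}\tau.$$

So $a$ agrees almost everywhere with an admissible function.

Fix $(x,y)$, write $A=a(x)\vee a(y)$ and $g=g(x,y)$, and suppose $g>A^2$. We claim that $(x,y)\in G_n$ whenever

$$g^{1/2}\le n<(g^2/A)^{1/3}.\tag{5.9}$$

Otherwise one of the two points, say $x$, satisfies $2b_n(x)\ge g/n$. Since also $n\ge g/n$, we would have $a(x)\ge g^2/n^3>A$, a contradiction.

At least $\frac16\log_2(g/A^2)-1$ powers of two satisfy (5.9), and all of them exceed $4$. Therefore

$$\iint g\log_2^+\frac{g}{(a(x)\vee a(y))^2}\le6\iint g+6\sum_n\iint g1_{G_n}<\infty,$$

so (ED) holds. ∎

The next lemma is a form of complementary slackness for fractional matchings.

**LEMMA 5.3.** *Let $w=g1_{\{g\le n^2\}}$, $t>0$, and $0<\delta\le1$. There is a symmetric measurable $q:\mathbf Y^2\to[0,1]$, vanishing where $w=0$, such that*

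$$\bar q\le\delta\ \text{ a.e.}\qquad\text{and}\qquad\iint qw\ge\min\{\kappa_n(t),\,tn\delta\}.$$

*Proof.* The symmetric functions with $0\le q\le1$ and $\bar q\le\delta$ form a nonempty, closed, bounded, convex subset of $L^2(\mathbb P\otimes\mathbb P)$. By weak compactness, some $q$ in this set maximizes $\iint qw$. We may take it to vanish where $w=0$. Let $W$ be the maximum, and put

$$\beta(x)=\frac1\delta\int q(x,y)w(x,y)\,\mathbb P(dy),\qquad G=\{w>\beta(x)+\beta(y)\},\qquad u=(1-q)1_G.$$

Consider the competitor

$$q'(x,y)=q(x,y)\Big(1-\frac{\bar u(x)+\bar u(y)}2\Big)+\frac\delta2u(x,y).$$

It is symmetric and takes values in $[0,1]$. Its integral in $y$ is at most $\delta(1-\bar u(x)/2)+\delta\bar u(x)/2=\delta$. Maximality gives

$$0\ge\iint(q'-q)w=\frac\delta2\iint u\,\big(w-\beta(x)-\beta(y)\big).$$

Hence $q=1$ almost everywhere on $G$, and $\iint w1_G\le W$.

If $W\le tn\delta$, the function $b=\beta/n$ has integral $W/(n\delta)\le t$. In that case $\kappa_n(t)\le\iint w1_G\le W$. ∎

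**LEMMA 5.4.** *Let $h$ be as in Theorem 3.1, and put $g=h^+$ and $m=\iint|h|$. Let $n\ge4$ be even, let $t\ge32$, and suppose $\kappa=\kappa_n(t)>0$. There exist triplewise i.i.d. variables $Z_1,\dots,Z_n$ with law $\mathbb P$, an event $H$, and random variables $T,R\ge0$ such that*

(i) $\sum_{i<k}h(Z_i,Z_k)\ge T-R$;

(ii) $\mathbb Q(H)\ge\frac18\min\{1,\kappa/t\}$, *and each $Z_i$ has law $\mathbb P$ conditionally on $H$;*

(iii) $\mathbb Q(T\ge tn^2/128\mid H)\ge1/32$ *and* $\mathbb E[R\mid H]\le mn^2$.

*Proof.* Put $N=\lceil n\max\{1,t/\kappa\}\rceil$ and $\delta=1/(4N)$. Since $tn\delta\le\kappa$, Lemma 5.3 gives $q$ with

$$W=\iint qw\ge\frac{tn}{4N}.$$

*Step 1: the pool and its matching.* Draw independent $X_1,\dots,X_{2N}$ with law $\mathbb P$. Given these, mark each pair $\{i,k\}\subseteq\{1,\dots,N\}$ independently with probability $q(X_i,X_k)$. Call a marked pair *isolated* if it meets no other marked pair.

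Define a perfect matching $M$ of $\{1,\dots,2N\}$ as follows. For each isolated pair $\{i,k\}$, include $\{i,k\}$ and $\{N+i,N+k\}$. For each remaining $i\le N$, include $\{i,N+i\}$.

*Step 2: the sampling rule.* Let $H$ be an event independent of the pool and the marks, with probability

$$\rho=\frac{n-1}{2N-1}\ge\frac n{4N}\ge\frac18\min\{1,\kappa/t\}.$$

On $H$, let $S$ be the union of $n/2$ distinct pairs of $M$, chosen uniformly. Off $H$, choose $n$ distinct pairs of $M$ uniformly, and let $S$ contain one element of each, selected by independent fair coins. This is possible because $N\ge n$.

Condition on the pool and the marks. The law of $S$ is invariant under permutations preserving $M$. These have two orbits on three-element sets: the $N(2N-2)$ sets containing a pair of $M$, and the others. The expected number of sets of the first kind inside $S$ is $\rho\,(n/2)(n-2)$. Each of them thus lies in $S$ with probability

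$$\frac{\rho\,n(n-2)}{2N(2N-2)}=\binom n3\Big/\binom{2N}3.$$

Since $S$ always contains $\binom n3$ three-element sets, those of the second kind have the same inclusion probability.

List $S$ in uniformly random order, and let $Z_1,\dots,Z_n$ be the corresponding members of the pool. They are triplewise i.i.d. by Example 2.2. Conditionally on $H$, the pool, and the marks, each index belongs to $S$ with probability $p=n/(2N)$. This proves (ii).

*Step 3: the selected isolated pairs.* Let $T$ be the sum of $w(X_i,X_k)$ over the isolated pairs contained in $S$. Let $R$ be the sum of $|h(X_i,X_k)|$ over all other pairs in $S$. On marked pairs we have $w>0$, hence $h=w$, so (i) holds.

Conditionally on $H$, the pool, and the marks, one given pair of $M$ is selected with probability $p$. Two given pairs are both selected with probability at most $p^2$. Put

$$\mu=p\binom N2W=\frac{n(N-1)W}4\ge\frac{tn^2}{32}\ge n^2.$$

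Given $X_i$, $X_k$, and that $\{i,k\}$ is marked, the expected number of other marked pairs meeting it is at most $2N\delta=1/2$. Hence $\mathbb E[T\mid H]\ge\mu/2$.

Distinct isolated pairs are disjoint. For disjoint pairs $\{i,k\}$, the variables $w(X_i,X_k)1_{\{\{i,k\}\text{ marked}\}}$ are independent, with mean $W$. Since $w\le n^2$, it follows that

$$\mathbb E[T^2\mid H]\le n^2\mu+\mu^2\le2\mu^2.$$

By the Cauchy–Schwarz inequality,

$$\mu/4\le\mathbb E\big[T1_{\{T\ge\mu/4\}}\mid H\big]\le\big(2\mu^2\,\mathbb Q(T\ge\mu/4\mid H)\big)^{1/2}.$$

This gives the first assertion of (iii).

*Step 4: the other pairs.* The expected sum of $|h|$ over pairs of $M$ of the form $\{i,N+i\}$ is at most $Nm$. For those of the form $\{N+i,N+k\}$, it is at most $Nm/2$, because $M$ is independent of $X_{N+1},\dots,X_{2N}$. On $H$, a pair outside $M$ lies in $S$ with conditional probability at most $p^2$. Therefore

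$$\mathbb E[R\mid H]\le\frac{3N}2\,pm+\binom{2N}2p^2m\le\Big(\frac{3n}4+\frac{n^2}2\Big)m\le mn^2.\qquad∎$$

*Proof of Theorem 3.1(b).* The maximum of two admissible functions is admissible, so one of $h^+$ and $h^-$ violates (ED). Replacing $h$ by $-h$ if needed, assume that $g=h^+$ does. Put $m=\iint|h|>0$.

By Lemma 5.2, $\sum_j\min\{1,\kappa_{2^j}(t)/t\}=\infty$ for each $t$. Taking $t_j=32,33,\dots$ on sufficiently long consecutive ranges of $j$, we obtain $t_j\to\infty$ with

$$\sum_{j\ge2}\gamma_j=\infty,\qquad\gamma_j=\min\{1,\kappa_{2^j}(t_j)/t_j\}.\tag{5.10}$$

Let $Y_1,\dots,Y_4$ be independent with law $\mathbb P$. For $j\ge2$ and $n=2^j$, let $(Y_{n+1},\dots,Y_{2n})$ be the block of Lemma 5.4 with $t=t_j$, and denote its associated objects by $H_j,T_j,R_j$. If $\gamma_j=0$, use an i.i.d. block instead. Construct all blocks independently. The resulting sequence is triplewise i.i.d.

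Let $\mathcal F_j=\sigma(Y_1,\dots,Y_{2^j})$ and $\Sigma_n=\sum_{i<k\le n}h(Y_i,Y_k)$. For $n=2^j$ with $\gamma_j>0$,

$$\Sigma_{2n}-\Sigma_n\ge T_j-R_j-R_j',\qquad R_j'=\sum_{i\le n<k\le2n}|h(Y_i,Y_k)|.$$

By Lemma 5.4(ii) and the independence of the blocks, the conditional mean of $R_j'$ given $\mathcal F_j$ and $H_j$ is $n\sum_{i\le n}\overline{|h|}(Y_i)$. By Etemadi's theorem, this $\mathcal F_j$-measurable quantity is almost surely at most $2mn^2$ for all large $j$.

Whenever this bound holds, Markov's inequality shows that $R_j+R_j'>192mn^2$ has conditional probability at most $1/64$, given $\mathcal F_j$ and $H_j$. Define

$$E_j=\big\{\Sigma_{2n}-\Sigma_n\ge(t_j/128-192m)\,n^2\big\}\in\mathcal F_{j+1}.$$

By Lemma 5.4, almost surely for all large $j$,

$$\mathbb Q(E_j\mid\mathcal F_j)\ge\frac{\gamma_j}8\Big(\frac1{32}-\frac1{64}\Big).$$

By (5.10) and the conditional Borel–Cantelli lemma, infinitely many $E_j$ occur almost surely. Since $t_j\to\infty$, the sequence $\Sigma_n/n^2$ is almost surely unbounded, and so is $U_n(h)$. ∎

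### 5.3. Epi-convergence and applications.

*Proof of Theorem 3.2.* Parts (a) and (b) follow the usual passage from scalar to epigraphical laws; compare [3, 9].

(a) For $B$ in a countable base of open sets of $\Theta$, put $h_B=\inf_{\theta\in B}h(\cdot,\cdot,\theta)$. By the measurable projection theorem, $h_B$ agrees $\mathbb P\otimes\mathbb P$-almost everywhere with a measurable function. Every pair $(Y_i,Y_j)$ with $i\ne j$ has law $\mathbb P\otimes\mathbb P$. Lemma 5.1 therefore gives, almost surely and for all such $B$,

$$\liminf_n\inf_BV_n\ge\liminf_n(1-1/n)\,U_n(h_B)\ge\iint h_B.$$

Let $B$ decrease through a neighborhood base at $\theta$. Lower semicontinuity and monotone convergence give $\iint h_B\uparrow V(\theta)$.

(b) Fix $\theta$ with $V(\theta)<\infty$, and put $s(y)=h(y,y,\theta)^{1/2}$. By (DI) and Etemadi's theorem, $n^{-1}\sum_{i\le n}s(Y_i)$ has a finite limit almost surely. Hence $\max_{i\le n}s(Y_i)=o(n)$, and $n^{-2}\sum_{i\le n}s(Y_i)^2\to0$. With Theorem 3.1(a), this gives $V_n(\theta)\to V(\theta)$ almost surely.

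Choose a countable set $\Theta_0\subseteq\{V<\infty\}$ such that the graph of $V$ over $\Theta_0$ is dense in its graph over $\{V<\infty\}$. Almost surely, $\operatorname{epi\text{-}lim\,sup}V_n\le V$ on $\Theta_0$. The left-hand side is l.s.c., so the inequality extends to $\Theta$. Now apply (a).

(c) If (ED) fails at $\theta$, Theorem 3.1(b) provides a sample with $\limsup_nV_n(\theta)=\infty$ almost surely. If (DI) fails, an independent sample has the same property, since the second Borel–Cantelli lemma gives $\limsup_n s(Y_n)/n=\infty$. By fact (F3), either conclusion excludes epi-convergence to the finite convex function $V$. ∎

*Proof of Corollary 4.1.* Assume (a). By Theorem 3.1, almost surely $U_n(\theta)-U_n(0)\to V(\theta)-V(0)$ at all rational points $\theta$. By (F3), the convergence is locally uniform.

If a finite convex function has a unique minimizer, its minimum on any sphere centered there exceeds its value at the center. Locally uniform convex approximations eventually inherit this strict inequality, so their minimizers exist and lie inside the sphere. This proves both (b) and the final assertion.

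Conversely, assume (b). Let $e_n(z)$ and $e(z)$ be the optimal values of the regularized problems. By (F4), the gradients $\nabla e_n(z)=z-\theta_n(z)$ are equi-Lipschitz and almost surely converge pointwise to $\nabla e$. Thus $e_n-c_n\to e$ pointwise, where $c_n=e_n(0)-e(0)$.

By (F4) and (F3), $U_n(\cdot)-c_n\to V$ pointwise. Hence every increment $h(\cdot,\cdot,\theta)-h(\cdot,\cdot,0)$ obeys the SLLN for every triplewise i.i.d. sample. Theorem 3.1(b) gives (a). ∎

*Proof of Corollary 4.2.* For sufficiency, take $a=1$. Conversely, the SLLN for all samples implies (1.3) for some admissible $a$. Choose $\tau$ such that $A=\{a\le\tau\}$ has measure at least $3/4$. For each $s$, the set of $x\in A$ with $s-x\in A$ has measure at least $1/2$. The integral in (1.3) is therefore at least $\frac12\int|f|\log^+(|f|/\tau^2)$. Since $f$ is integrable, so is $|f|\log^+|f|$. ∎

*Proof of Proposition 4.3.* If $a$ is admissible, at least half the points of $A_\ell$ satisfy $a\le2C_a/\pi_\ell$. The integral in (1.3) is then at least $\sum_\ell\varepsilon_\ell\log^+\big(2^\ell\pi_\ell/(2C_a)\big)$. So (ED) implies (4.1).

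Conversely, put $u_\ell=1\vee2^\ell\pi_\ell$. Let $a=1\vee(2^\ell/u_\ell^2)$ on $A_\ell$, and $a=1$ elsewhere. If $a>\tau\ge1$ on $A_\ell$, then $2^\ell>\tau$ and

$$\pi_\ell\le2^{-\ell}u_\ell<(2^\ell\tau)^{-1/2}.$$

Summing gives $\mathbb P(a>\tau)\le4/\tau$, so $a$ is admissible. The integral in (1.3) is at most $4\sum_\ell\varepsilon_\ell\log u_\ell$, which is finite under (4.1).

Finally, let $\pi_\ell=2^{-\ell}$, so that (4.1) holds. Let $a\ge1$ be integrable and put $\eta_\ell=\int_{A_\ell}a\,d\mathbb P$. Apply Jensen's inequality on $A_\ell$ to the convex function $v\mapsto\log^+(4^\ell/v^2)$, and then use $\log v\le v$. The integral in (1.3) is at least

$$2\sum_\ell\varepsilon_\ell\log^+\frac1{\eta_\ell}\ge2\sum_\ell\Big(\varepsilon_\ell\log\frac1{\varepsilon_\ell}-\eta_\ell\Big)=\infty.\qquad∎$$

*Proof of Corollary 4.4.* The kernel is integrable, and (b) clearly implies (c).

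Assume (c). By Theorem 3.1, (1.3) holds for some admissible $a$. Choose a bounded set $A$ of positive Lebesgue measure on which $a$ is at most some $\tau$ and the density is bounded away from zero. The Lebesgue measure of $A\cap(A+z)$ is continuous in $z$ and positive at $0$. Restricting (1.3) to $A\times A$ shows that $\varphi(|z|)\log^+(\varphi(|z|)/\tau^2)$ is integrable near $0$. This gives (a).

Assume (a), and take a pairwise i.i.d. sample with empirical measures $\mathbb P_n$. For $k\ge1$, put $\varphi_k=\varphi(2^{-k-1})$ and $v_k=2^{-dk}$. Monotonicity gives $\sum_kv_k\varphi_k\log^+\varphi_k<\infty$. Separating the cases $\varphi_k\le v_k^{-1/2}$ and $\varphi_k>v_k^{-1/2}$, we obtain

$$\sum_kk\,v_k\varphi_k<\infty.\tag{5.11}$$

Let $\mathcal J_k$ be the family of cubes $2^{-k}(z+[-1,2)^d)$, $z\in\mathbb Z^d$. Each point belongs to $3^d$ of them, and two points at distance at most $2^{-k}$ share one. Define

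$$g_k(x,y)=\varphi_k\sum_{J\in\mathcal J_k}1_J(x)1_J(y).$$

Then $h1_{\{|x-y|\le2^{-K}\}}\le\sum_{k\ge K}g_k$ and $\iint g_k\le cv_k\varphi_k$, where $c$ denotes constants depending only on $d$ and $\mathbb P$. Moreover,

$$U_n(g_k)\le\varphi_k\sum_{J\in\mathcal J_k}\mathbb P_n(J)^2\le cv_k\varphi_k+\Delta_{n,k},\qquad\Delta_{n,k}=2\varphi_k\sum_{J\in\mathcal J_k}\big(\mathbb P_n(J)-\mathbb P(J)\big)^2.$$

Pairwise independence gives $\mathbb E\Delta_{n,k}\le c\varphi_k/n$. Summing over $n=2,4,8,\dots$ and using (5.11),

$$\sum_n\mathbb E\Big[\sum_{k:\,nv_k<1}U_n(g_k)+\sum_{k:\,nv_k\ge1}\Delta_{n,k}\Big]\le c\sum_kk\,v_k\varphi_k<\infty.$$

The bracket therefore tends to zero almost surely along these $n$. By (5.1) with $\alpha=2$,

$$\limsup_nU_n\big(h1_{\{|x-y|\le2^{-K}\}}\big)\le c\sum_{k\ge K}v_k\varphi_k\quad\text{a.s.}\tag{5.12}$$

The complementary kernel $h1_{\{|x-y|>2^{-K}\}}$ is bounded and $\mathbb P\otimes\mathbb P$-almost everywhere continuous. We treat it as in [5, Theorem 2.1]. Etemadi's theorem gives $\mathbb P_n\to\mathbb P$ weakly almost surely, hence $\mathbb P_n\otimes\mathbb P_n\to\mathbb P\otimes\mathbb P$, so this kernel obeys the SLLN. Letting $K\to\infty$ and using (5.12) proves (b). ∎

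## Appendix A. Standard facts used in the proofs.

The lower and upper epi-limits of functions $F_n$ on a metric space are

$$\operatorname{epi\text{-}lim\,inf}F_n(\theta)=\sup_B\liminf_n\inf_BF_n,\qquad\operatorname{epi\text{-}lim\,sup}F_n(\theta)=\sup_B\limsup_n\inf_BF_n,$$

where $B$ ranges over the open neighborhoods of $\theta$. Both are l.s.c. The sequence epi-converges to $F$ when both equal $F$.

**(F1)** *Etemadi's theorem* [7]. Averages of integrable, pairwise independent, identically distributed real variables converge almost surely to their mean.

**(F2)** *Conditional Borel–Cantelli lemma* [6, section 4.3]. Let $(\mathcal F_j)$ be a filtration and $E_j\in\mathcal F_{j+1}$. If $\sum_j\mathbb Q(E_j\mid\mathcal F_j)=\infty$ almost surely, then almost surely infinitely many $E_j$ occur.

**(F3)** [13, Theorem 7.17]. For finite convex functions $F_n,F$ on $\mathbb R^p$, epi-convergence of $F_n$ to $F$, pointwise convergence on a dense set, and locally uniform convergence are equivalent.

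**(F4)** [13, Theorems 2.26 and 7.37, Proposition 12.19]. For a finite convex function $F$ on $\mathbb R^p$, let $e_F(z)=\min_\theta\{F(\theta)+\frac12|\theta-z|^2\}$. The minimizer $\theta_F(z)$ is unique and $1$-Lipschitz in $z$, and $\nabla e_F(z)=z-\theta_F(z)$. For such functions, $F_n$ epi-converges to $F$ if and only if $e_{F_n}\to e_F$ pointwise.

## REFERENCES

[1] J. Aaronson, R. Burton, H. Dehling, D. Gilat, T. Hill, and B. Weiss, *Strong laws for L- and U-statistics*, Trans. Amer. Math. Soc., 348 (1996), pp. 2845–2866.

[2] M. A. Arcones, *The law of large numbers for U-statistics under absolute regularity*, Electron. Commun. Probab., 3 (1998), pp. 13–19.

[3] Z. Artstein and R. J.-B. Wets, *Consistency of minimizers and the SLLN for stochastic programs*, J. Convex Anal., 2 (1995), pp. 1–17.

[4] I. Benjamini, G. Kozma, and D. Romik, *Random walks with k-wise independent increments*, Electron. Commun. Probab., 11 (2006), pp. 100–107.

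[5] H. Dehling, D. Giraudo, and D. Volný, *Some remarks on the ergodic theorem for U-statistics*, C. R. Math. Acad. Sci. Paris, 361 (2023), pp. 1511–1519.

[6] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, Cambridge, 2019.

[7] N. Etemadi, *An elementary proof of the strong law of large numbers*, Z. Wahrsch. Verw. Gebiete, 55 (1981), pp. 119–122.

[8] E. Giné and J. Zinn, *Marcinkiewicz type laws of large numbers and convergence of moments for U-statistics*, in Probability in Banach Spaces 8, Birkhäuser, Boston, 1992, pp. 273–291.

[9] C. Hess and R. Seri, *Generic consistency for approximate stochastic programming and statistical problems*, SIAM J. Optim., 29 (2019), pp. 290–317.

[10] W. Hoeffding, *The Strong Law of Large Numbers for U-Statistics*, Institute of Statistics Mimeograph Series 302, University of North Carolina, 1961.

[11] S. Janson, *Some pairwise independent sequences for which the central limit theorem fails*, Stochastics, 23 (1988), pp. 439–448.

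[12] R. Latała and J. Zinn, *Necessary and sufficient conditions for the strong law of large numbers for U-statistics*, Ann. Probab., 28 (2000), pp. 1908–1924.

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[14] D. Szynal, *On complete convergence for some classes of dependent random variables*, Ann. Univ. Mariae Curie-Skłodowska Sect. A, 47 (1993).

[15] C.-H. Zhang, *Sub-Bernoulli functions, moment inequalities and strong laws for nonnegative and symmetrized U-statistics*, Ann. Probab., 27 (1999), pp. 432–453.
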